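# $M$-functionals of multivariate scatter with general equivariant loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a random positive semidefinite matrix $M$, Dümbgen, Pauly and Schweizer (2015) determined when an $M$-functional of scatter exists uniquely, assuming that the loss depends only on $\operatorname{tr}(\Sigma^{-1}M)$. We remove this restriction and allow losses which depend on all eigenvalues of $\Sigma^{-1}M$. The necessary and sufficient condition then involves flags of subspaces, and single subspaces no longer suffice. We also prove a converse: among coercive losses with bounded score, uniqueness at all smooth distributions forces our convexity assumption. Further results are exact conditions on the sample size, and a necessary and sufficient condition for the matrix-variate $t$-likelihood to have a unique maximizer in all three matrix parameters.

## 1. Introduction

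Robust alternatives to the covariance matrix are often defined by minimizing a criterion of log-likelihood type. For data in $\mathbb R^q$, the study of such functionals goes back to Maronna (1976) and Tyler (1987). The first question about any of them is for which distributions it is well-defined. The answer depends on the mass of linear subspaces; see Kent and Tyler (1991) and Dudley et al. (2009).

Dümbgen, Pauly and Schweizer (2015), cited below as DPS, work with the distribution $Q$ of a random positive semidefinite matrix, for instance the sample covariance matrix of a few observations. Their criterion is
$$\int\bigl[\rho(\operatorname{tr}(\Sigma^{-1}M))-\rho(\operatorname{tr}M)\bigr]\,Q(dM)+\log\det\Sigma, \tag{1.1}$$
where $\psi(s):=s\rho'(s)$ is either identically $q$ or increases strictly from $0$ to a limit greater than $q$. Their main result, Theorem 4.9, identifies the minimizers with the solutions of a fixed-point equation. It also characterizes the existence of a unique minimizer by one inequality for each subspace of $\mathbb R^q$. For vector data, Dümbgen and Tyler (2016) allow $\psi$ to become constant. The recent results of Ayadi et al. (2026) on matrix-valued data also concern a criterion of the form (1.1).

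If $M$ has rank $r$, the pair $(\Sigma,M)$ has $r$ invariants under linear transformations, and (1.1) uses only one of them. Thus an observation which is outlying in one direction is downweighted in all directions. Outside the class (1.1), we know of exact conditions for singular $M$ only in the case of log-determinant losses. These occur in the Grassmannian model of Auderset et al. (2008) and Ciobotaru and Mazza (2018), and in the theory of Brascamp–Lieb inequalities (Bennett et al., 2008). There, too, the conditions involve one subspace at a time.

The present paper treats general linear equivariant losses. Its main result, Theorem 3.2, contains Theorem 4.9 of DPS and the criteria of Dümbgen and Tyler (2016) and Auderset et al. (2008). Theorem 3.5 shows that for coercive losses with bounded score, the convexity and monotonicity assumptions of Theorem 3.2 cannot be weakened. We are not aware of such a converse even for (1.1).

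Several tools are borrowed. Working along geodesics $t\mapsto e^{tB}$ follows Auderset et al. (2005) and DPS. Deriving geodesic convexity from majorization is standard; see Sra and Hosseini (2015). That slopes at infinity govern the coercivity of a convex function is a general principle, developed for symmetric spaces by Kapovich et al. (2009). What we add to this approach is the explicit slope for general losses and singular matrices, and an analysis of equality which yields uniqueness without strict convexity. The converse needs different arguments, based on invariance of domain and a Poisson process.

Section 2 introduces the loss functions. Section 3 contains the main theorem, its converse and the results on sample sizes. The analytical facts behind them are collected in Section 4. In Section 5 we turn to location and scatter for matrix-variate $t$-distributions. Proofs are given in Section 6.

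**Notation.** Let $\mathbb S$ be the space of symmetric $q\times q$ matrices, with inner product $\langle A,B\rangle=\operatorname{tr}(AB)$ and operator norm $\|\cdot\|$. Its positive semidefinite and positive definite elements form the sets $\mathbb S_{\ge0}$ and $\mathbb S_{>0}$. For $M\in\mathbb S_{\ge0}$ we denote the rank by $r(M)$ and the column space by $\mathbb Y(M)$. The vector $x(M)\in\mathbb R^{r(M)}$ contains the logarithms of the positive eigenvalues of $M$ in decreasing order. For $B\in\mathbb S$, a nonsingular matrix $C$ and $M\sim Q$, let
$$M^B:=e^{B/2}Me^{B/2},\qquad Q^B:=\mathcal L(M^B),\qquad Q_C:=\mathcal L(C^{-1}MC^{-\top}),$$
where $\mathcal L(\cdot)$ stands for the distribution. The constant vectors in $\mathbb R^k$ with entries $0$ and $1$ are $\mathbf 0_k$ and $\mathbf 1_k$. The standard basis vectors are $e_i$, and $\bar v$ is the mean of the entries of a vector $v$.

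## 2. Linear equivariance and loss functions

Suppose that a loss $\ell(\Sigma,M)$ is unchanged when $(\Sigma,M)$ is replaced with $(C\Sigma C^\top,CMC^\top)$. By simultaneous diagonalization, it is a symmetric function of the eigenvalues of $\Sigma^{-1/2}M\Sigma^{-1/2}$. So apart from smoothness, the first part of the next definition covers every such loss.

**Definition 2.1 (Spectral losses).** A *spectral loss* is a tuple $f=(f_1,\dots,f_q)$ of symmetric, continuously differentiable functions $f_r:\mathbb R^r\to\mathbb R$. For $M=\sum_{i=1}^re^{x_i}u_iu_i^\top$ with orthonormal $u_i$, we define its value and its *score* by
$$f[M]:=f_r(x),\qquad \Psi(M):=\sum_{i=1}^r\partial_if_r(x)\,u_iu_i^\top .$$
The loss is *admissible* if all $f_r$ are convex and those with $r<q$ are non-decreasing in each argument.

For an admissible loss we need the recession functions
$$f_r^\infty(v):=\lim_{t\to\infty}f_r(x+tv)/t=\sup_{y\in\mathbb R^r}\langle\nabla f_r(y),v\rangle\in(-\infty,\infty],$$
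which do not depend on $x$. For $0\le k\le r$ let
$$\alpha_{r,k}:=f_r^\infty(\mathbf 1_k,\mathbf 0_{r-k}),\qquad \beta_{r,k}:=-f_r^\infty(-\mathbf 1_k,\mathbf 0_{r-k}).$$
These are the supremum and the infimum of a sum of $k$ partial derivatives of $f_r$. For rank $0$, all quantities above are defined to be zero.

**Definition 2.2 (Regularity).** An admissible loss is *regular* if $\nabla f_r(x)=\nabla f_r(y)$ implies that
$$\sum_{i\in D}\partial_if_r(x)=\alpha_{r,\#D}\qquad\text{with } D:=\{i:x_i\ne y_i\}.$$

Thus the score may be constant only where it has reached its upper bound. Strictly convex functions and affine functions have this property.

In the next two examples, $\psi(s)=s\rho'(s)$ is continuous, positive and non-decreasing on $(0,\infty)$, and strictly increasing on $\{\psi<\psi(\infty)\}$.

**Example 2.3 (Trace losses).** Let $f_r(x)=\rho(s)$ with $s=\sum_ie^{x_i}$. Then $f[M]=\rho(\operatorname{tr}M)$ and $\Psi(M)=\rho'(\operatorname{tr}M)M$. The loss is admissible, being a convex increasing function of the convex function $\log s$. Moreover,
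$$f_r^\infty(v)=\psi(\infty)(\max_iv_i)^+-\psi(0)(\max_iv_i)^- .$$
Since $\partial_if_r(x)=\psi(s)e^{x_i}/s$, two different points have the same gradient only if they differ by a multiple of $\mathbf 1_r$ and $\psi(s)=\psi(\infty)$. So the loss is regular.

**Example 2.4 (Eigenvalue-wise losses).** The functions $f_r(x)=\sum_i\rho(e^{x_i})$ form a regular admissible loss with
$$f_r^\infty(v)=\sum_i\bigl(\psi(\infty)v_i^+-\psi(0)v_i^-\bigr).$$
Here each eigenvalue is downweighted separately. For matrices of rank $r$, the choice $\rho(s)=(q/r)\log s$ gives the Grassmannian likelihood. Suitable multiples of $\log(1+s)$ give the likelihoods of centered matrix-variate $t$-distributions.

Many losses belong to neither class. For instance, any convex, symmetric, continuously differentiable $f_q$ may be used for positive definite observations.

## 3. $M$-functionals of scatter

### 3.1. Definitions and basic properties

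Let $f$ be a spectral loss. We consider distributions $Q$ on $\mathbb S_{\ge0}$ such that
$$\int\sup_{\|y\|_\infty\le c}\bigl\|\nabla f_{r(M)}(x(M)+y)\bigr\|_1\,Q(dM)<\infty\qquad\text{for all } c>0. \tag{3.1}$$
This is no restriction if the score is bounded. For trace losses it is the moment condition of DPS.

**Definition 3.1 (The criterion).** For $\Sigma\in\mathbb S_{>0}$ let
$$L(\Sigma,Q):=\int\bigl(f[\Sigma^{-1/2}M\Sigma^{-1/2}]-f[M]\bigr)\,Q(dM)+\log\det\Sigma .$$

The distribution $Q_C$ inherits (3.1), and
$$L(C\Sigma C^\top,Q)-L(CC^\top,Q)=L(\Sigma,Q_C). \tag{3.2}$$
Like DPS, we treat scale invariant criteria separately.

**Case 0.** For each rank $r$ with positive probability there is a constant $a_r$ such that $f_r(x+t\mathbf 1_r)=f_r(x)+a_rt$ for all $x$ and $t$, and $\int a_{r(M)}\,Q(dM)=q$. Then $L(c\Sigma,Q)=L(\Sigma,Q)$ for $c>0$. We put $\mathbb W:=\{B\in\mathbb S:\operatorname{tr}B=0\}$.

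**Case 1.** In all other situations we put $\mathbb W:=\mathbb S$.

A *normalized minimizer* is a minimizer $\Sigma$ of $L(\cdot,Q)$ with $\log\Sigma\in\mathbb W$. If there is exactly one, we say that the $M$-functional $\boldsymbol\Sigma_f(Q)$ is *well-defined*. We call $L(\cdot,Q)$ *coercive* if $L(e^B,Q)\to\infty$ as $\|B\|\to\infty$ with $B\in\mathbb W$.

### 3.2. Existence and uniqueness of an optimizer

A *weighted flag* $\mathbf V$ consists of subspaces $\mathbb V_0\subset\mathbb V_1\subset\dots\subset\mathbb V_q=\mathbb R^q$ with $\dim\mathbb V_j=j$, together with real weights $b_1\le\dots\le b_q$. To a subspace $\mathbb Y$ of dimension $r$ it assigns the vector
$$w(\mathbb Y):=\bigl(b_j:\ \mathbb Y\cap\mathbb V_j\ne\mathbb Y\cap\mathbb V_{j-1}\bigr)\in\mathbb R^r .$$
Write $\mathbb V(s):=\mathbb V_j$ with $j=\#\{i:b_i\le s\}$. Then exactly $\dim(\mathbb Y\cap\mathbb V(s))$ entries of $w(\mathbb Y)$ are at most $s$. The flag is *nontrivial* if $b$ is not constant (Case 0) or if $b\ne0$ (Case 1).

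**Condition F.** Every nontrivial weighted flag satisfies
$$\Lambda(\mathbf V,Q):=\int f^\infty_{r(M)}\bigl(w(\mathbb Y(M))\bigr)\,Q(dM)-\sum_{j=1}^qb_j\ >\ 0 .$$

The integrand takes finitely many values, and only the distribution of the column space of $M$ enters.

**Theorem 3.2.** *Let $f$ be admissible, and let $Q$ satisfy (3.1).*

**(a)** *The minimizers of $L(\cdot,Q)$ are precisely the solutions $\Sigma\in\mathbb S_{>0}$ of*
$$\int\Psi(\Sigma^{-1/2}M\Sigma^{-1/2})\,Q(dM)=I_q . \tag{3.3}$$

**(b)** *The set of normalized minimizers is nonempty and compact if, and only if, Condition F holds. In that case $L(\cdot,Q)$ is coercive.*

**(c)** *If $f$ is regular, then $\boldsymbol\Sigma_f(Q)$ is well-defined if, and only if, Condition F holds.*

Some assumption like regularity is needed in (c). If $q=1$ and $f_1'=1$ precisely on a nondegenerate compact interval, then a point mass at $M>0$ has a whole compact interval of minimizers.

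The losses in Examples 2.3 and 2.4 satisfy
$$f_r^\infty(v)=\int_0^\infty\bigl(\alpha_{r,\#\{i:v_i>s\}}-\beta_{r,\#\{i:v_i\le-s\}}\bigr)\,ds . \tag{3.4}$$
This identity explains why earlier results involve single subspaces only.

**Corollary 3.3.** *Let $f$ be admissible and satisfy (3.4). Then Condition F is equivalent to the inequalities*
$$\int\alpha_{r(M),\,r(M)-\dim(\mathbb Y(M)\cap\mathbb V)}\,Q(dM)>q-\dim\mathbb V\qquad\text{for subspaces }\mathbb V\ne\mathbb R^q, \tag{3.5}$$
$$\int\beta_{r(M),\,\dim(\mathbb Y(M)\cap\mathbb V)}\,Q(dM)<\dim\mathbb V\qquad\text{for subspaces }\mathbb V\ne\{0\}. \tag{3.6}$$
*In Case 0 only subspaces with $0<\dim\mathbb V<q$ are to be considered, and then (3.5) and (3.6) are equivalent.*

For trace losses these inequalities read
$$\psi(\infty)\,Q(\mathbb Y(M)\not\subset\mathbb V)>q-\dim\mathbb V,\qquad \psi(0)\,Q(\{0\}\ne\mathbb Y(M)\subset\mathbb V)<\dim\mathbb V .$$
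This gives Theorem 4.9 of DPS. It also covers functions $\psi$ which become constant or have $\psi(0)>0$, for matrices of any rank. For the Grassmannian loss, (3.6) is the criterion of Auderset et al. (2008, Theorem 1).

**Example 3.4 (Complete flags are needed).** Let $q\ge2$ and $c>0$. Put $f_r(x)=\sum_ix_i$ for $r<q$, and $f_q(x)=\sum_ix_i+c(1+\|x\|^2)^{1/2}$. This loss is admissible and regular. Let $Q$ be uniform on the orthogonal projections onto $\operatorname{span}(e_1,\dots,e_k)$, $1\le k\le q$.

If $\dim\mathbb Y=k$, the entries of $w(\mathbb Y)$ add up to at least $b_1+\dots+b_k$. Therefore
$$q\,\Lambda(\mathbf V,Q)\ge c\|b\|-\langle v,b\rangle\qquad\text{with } v:=(0,1,\dots,q-1),$$
and equality holds for the coordinate flag. Take $c$ slightly smaller than $\|v\|$. Then $\Lambda<0$ for the coordinate flag with $b=v$, so Condition F fails. But $\Lambda>0$ whenever $b\ne0$ has two equal entries. Hence the failure is not detected by any chain of fewer than $q-1$ proper nonzero subspaces.

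### 3.3. Necessity of convexity

Fix a rank $r\in\{1,\dots,q\}$. Let $\mathcal Q_r$ be the set of all distributions $\mathcal L(XX^\top)$, where $X\in\mathbb R^{q\times r}$ has a bounded Lebesgue density supported by a compact set of matrices of rank $r$. Whether Case 0 or Case 1 applies now depends only on $f_r$.

**Theorem 3.5.** *Let $f$ be a spectral loss with $\nabla f_r$ bounded, and let $L(\cdot,Q)$ be coercive for all $Q\in\mathcal Q_r$. Suppose that $f_r$ is not convex, or that $r<q$ and $f_r$ is not non-decreasing. Then:*

**(a)** *For some $Q\in\mathcal Q_r$ there are at least two normalized minimizers.*

**(b)** *For some $Q\in\mathcal Q_r$, equation (3.3) has a solution which is not a minimizer.*

Coercivity is preserved when a bounded function is added to $f_r$, so it does not restrict the local shape of the loss. Note that (a) concerns global minimizers. For particular non-convex criteria of univariate location, this phenomenon was studied by Freedman and Diaconis (1982).

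**Remark 3.6.** Boundedness of the score cannot be omitted. For $f[M]=(\operatorname{tr}M-1)^2$ and $Q\in\mathcal Q_r$, the criterion is coercive and strictly convex in $\Sigma^{-1}$, although $f_r$ is not convex.

### 3.4. Samples in general position

Let $1\le r<q$. Let $X_1,\dots,X_n\in\mathbb R^{q\times r}$ have a joint Lebesgue density, and put $\widehat Q:=n^{-1}\sum_i\delta_{X_iX_i^\top}$. In Case 1, flags with constant weights show that Condition F requires
$$\beta_{r,r}<q<\alpha_{r,r}. \tag{3.7}$$
Define $\theta_0:=0$ and, as long as $\theta_j<1$,
$$\theta_{j+1}:=\frac1{n(1-\theta_j)} .$$
Let $\Theta_n$ consist of all numbers $\theta_j$ and $1-\theta_j$, and of all $\theta$ with $n\theta(1-\theta)\ge1$. For $n\le3$ this is the set of fractions in $[0,1]$ with denominator at most $n$. For $n\ge4$, the $\theta_j$ increase to the smaller root of $n\theta(1-\theta)=1$.

**Theorem 3.7.** *Let $f$ be admissible and regular, and assume (3.7) in Case 1. The following statements hold with probability one.*

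**(a)** *If $nr(q-r)>q^2$, then $\boldsymbol\Sigma_f(\widehat Q)$ is well-defined.*

*For (b) and (c) suppose that $r=1$ or that $f_r$ is not affine.*

**(b)** *Let $r/q\in\Theta_n$. In Case 1, $\boldsymbol\Sigma_f(\widehat Q)$ is well-defined. In Case 0 it is well-defined if, and only if, $nr>q$.*

**(c)** *Let $r/q\notin\Theta_n$, with nearest points $\theta_-<r/q<\theta_+$ in $\Theta_n$. Then*
$$d:=\frac{r-q\theta_-}{\theta_+-\theta_-}\qquad\text{and}\qquad k:=\theta_+d$$
*are integers, and $\boldsymbol\Sigma_f(\widehat Q)$ is well-defined if, and only if,*
$$f_r^\infty(\sigma\mathbf 1_k,\tau\mathbf 1_{r-k})>d\sigma+(q-d)\tau\qquad\text{for all }\sigma<\tau . \tag{3.8}$$

For the Grassmannian loss, (a) is due to Auderset et al. (2008). They also found that for $(q,r,n)=(4,2,4)$ their estimator is well-defined with a probability strictly between $0$ and $1$. By (b) and (c), among regular losses this can happen only for affine ones. For $r=1$ we recover the bounds $n\ge q+1$ and $n\ge q$ in Lemma 4.10 of DPS.

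**Example 3.8.** For an eigenvalue-wise loss with $\psi(0)=0$, the condition is $\psi(\infty)\,\theta>1$, where $\theta$ is the largest element of $\Theta_n$ not exceeding $r/q$ and $\infty\cdot0:=0$. Take $q=5$ and $r=2$. Then $\psi(\infty)>5/2$ suffices for $n\ge4$. For $n=3$ one needs $\psi(\infty)>3$, although the data span $\mathbb R^5$.

## 4. Analytical properties of the criterion function

We study the functions
$$t\mapsto L(e^{-tB},Q)=\int\bigl(f[M^{tB}]-f[M]\bigr)\,Q(dM)-t\operatorname{tr}B$$
for $B\in\mathbb S$. Let $G(Q):=\int\Psi\,dQ-I_q$. This matrix belongs to $\mathbb W$, because $\operatorname{tr}\Psi(M)=a_{r(M)}$ almost surely in Case 0.

**Proposition 4.1 (Smoothness).** *For any spectral loss, $\Psi$ is continuous on the matrices of any fixed rank, and $\frac{d}{dt}f[M^{tB}]=\langle B,\Psi(M^{tB})\rangle$. Under (3.1), $L(\cdot,Q)$ is finite and continuous, and*
$$\tfrac{d}{dt}L(e^{-tB},Q)=\langle B,G(Q^{tB})\rangle .$$

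The second part of the next result takes the place of strict convexity.

**Proposition 4.2 (Convexity).** *Let $f$ be admissible, $M\in\mathbb S_{\ge0}$ and $B\in\mathbb S$. Then*
$$f[M^B]-f[M]\ge\langle B,\Psi(M)\rangle, \tag{4.1}$$
*and $t\mapsto f[M^{tB}]$ is convex. If $f$ is regular and equality holds in (4.1), then*
$$\langle\Pi,\Psi(M)\rangle=\alpha_{r(M),\,r(M)-\dim(\mathbb Y(M)\cap\ker B)}, \tag{4.2}$$
*where $\Pi$ is the orthogonal projection onto $(\ker B)^\perp$.*

Write $B=\sum_jb_jv_jv_j^\top$ with orthonormal $v_j$ and $b_1\le\dots\le b_q$. Let $\mathbf V_B$ be the flag with $\mathbb V_j=\operatorname{span}(v_1,\dots,v_j)$ and weights $b_j$. Every weighted flag arises in this way.

**Proposition 4.3 (Slopes at infinity).** *If $f$ is admissible and (3.1) holds, then*
$$\lim_{t\to\infty}L(e^{-tB},Q)/t=\Lambda(\mathbf V_B,Q).$$

## 5. $M$-functionals of location and scatter

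The matrix-variate $t$-distribution of Dickey (1967) on $\mathbb R^{q\times p}$ has a location $\mu\in\mathbb R^{q\times p}$ and positive definite scatter matrices $\Sigma\in\mathbb R^{q\times q}$ and $\Omega\in\mathbb R^{p\times p}$. Fix the degrees of freedom $\nu\ge1$, and put $\kappa:=\nu+q+p-1$. For an arbitrary random matrix $X\in\mathbb R^{q\times p}$, the log-likelihood leads to the criterion
$$L_\nu(\mu,\Sigma,\Omega):=\kappa\,\mathbb E\log\frac{\det\bigl(I_p+\Omega^{-1}(X-\mu)^\top\Sigma^{-1}(X-\mu)\bigr)}{\det(I_p+X^\top X)}+p\log\det\Sigma+q\log\det\Omega .$$
It is unchanged when $(\Sigma,\Omega)$ is replaced with $(c\Sigma,\Omega/c)$. An algorithm of EM type for this model was given by Thompson et al. (2020).

We adapt the device of Kent and Tyler (1991), who absorb the location into a larger scatter matrix. The additional ingredient is one deterministic observation of rank $q$, with a weight proportional to $\nu-1$.

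**Theorem 5.1.** *Every stationary point of $L_\nu$ is a global minimizer. There is exactly one minimizer with $\det\Omega=1$ if, and only if,*
$$\mathbb E\operatorname{rank}\bigl(A(X-m)B\bigr)>\frac{p\operatorname{rank}A+q\operatorname{rank}B-pq}{\nu+q+p-1} \tag{5.1}$$
*for all $m\in\mathbb R^{q\times p}$ and all nonzero $A\in\mathbb R^{q\times q}$, $B\in\mathbb R^{p\times p}$. This condition holds almost surely for the empirical distribution of $n>(p+q)^2/(pq)$ matrices with a joint Lebesgue density.*

For $p=1$, (5.1) says that each proper affine subspace of dimension $d$ has probability less than $(\nu+d)/(\nu+q)$, as in Theorem 7.1 of DPS. For $\nu=1$ it is the Grassmannian criterion in affine coordinates.

## 6. Auxiliary results and proofs

### 6.1. Proofs for Section 3

Here we use the propositions of Section 4. They are proved independently in Section 6.2.

**Proof of Theorem 3.2.** Nonsingular matrices map weighted flags to weighted flags, so Condition F holds for $Q$ if, and only if, it holds for $Q_C$. By (3.2) we may therefore move any given matrix $\Sigma$ to $I_q$. The functions $h_B(t):=L(e^{-tB},Q)$ are convex, with $h_B(0)=0$ and $h_B'(0)=\langle B,G(Q)\rangle$.

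(a) All $h_B$ are nonnegative if, and only if, $G(Q)=0$. This is the assertion for $\Sigma=I_q$.

(b) In Case 0, adding a constant to all weights does not change $\Lambda$. So in both cases Condition F means that $\Lambda(\mathbf V_B,Q)>0$ for all $B\in\mathbb W\setminus\{0\}$.

Suppose this is true. The relatively open sets $\{B\in\mathbb W:\|B\|=1,\ h_B(t)>0\}$ increase with $t>0$, and by Proposition 4.3 they cover the unit sphere of $\mathbb W$. By compactness there are $t_0,c>0$ with $h_B(t_0)\ge ct_0$ on the whole sphere. Convexity gives $h_B(t)\ge ct$ for $t\ge t_0$. Hence $L(\cdot,Q)$ is coercive, and its normalized minimizers form a nonempty compact set.

Conversely, suppose that $I_q$ is a minimizer and that $\Lambda(\mathbf V_B,Q)\le0$ for some $B\in\mathbb W\setminus\{0\}$. Then $h_B$ is non-increasing. All $e^{-tB}$ with $t\ge0$ are normalized minimizers, so the set of these is not compact.

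(c) Necessity follows from (b). Suppose that Condition F holds and that both $I_q$ and $e^{-B}$ are minimizers, where $B\in\mathbb W\setminus\{0\}$. In Case 0 we subtract a multiple of $I_q$ from $B$ so that it becomes singular. It remains nonzero, and $e^{-B}$ remains a minimizer. Since $G(Q)=0$,
$$0=L(e^{-B},Q)=\int\bigl(f[M^B]-f[M]-\langle B,\Psi(M)\rangle\bigr)\,Q(dM).$$
So equality holds in (4.1) almost surely. Let $d:=\dim\ker B$. Integrating (4.2) gives
$$q-d=\int\alpha_{r(M),\,r(M)-\dim(\mathbb Y(M)\cap\ker B)}\,Q(dM).$$
Thus $\Lambda=0$ for a flag with $\mathbb V_d=\ker B$ and $b=(\mathbf 0_d,\mathbf 1_{q-d})$. This flag is nontrivial, a contradiction. $\square$

**Proof of Corollary 3.3.** Let $d=\dim\mathbb V$. For a flag with $\mathbb V_d=\mathbb V$, denote by $\Lambda_+(\mathbb V)$ and $\Lambda_-(\mathbb V)$ the values of $\Lambda$ at $b=(\mathbf 0_d,\mathbf 1_{q-d})$ and $b=(-\mathbf 1_d,\mathbf 0_{q-d})$. Inequalities (3.5) and (3.6) say that these values are positive, so they are necessary. By (3.4), any weighted flag satisfies
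$$\Lambda(\mathbf V,Q)=\int_0^\infty\bigl(\Lambda_+(\mathbb V(s))+\Lambda_-(\mathbb V(-s))\bigr)\,ds,$$
where $\Lambda_+(\mathbb R^q)=\Lambda_-(\{0\})=0$. This proves sufficiency; in Case 0 one first shifts the weights so that $b_1=0$. Shift invariance also shows that $\Lambda_+=\Lambda_-$ in Case 0. $\square$

The following elementary fact is used in the next two proofs.

**Lemma 6.1.** *A permutation invariant convex cone in $\{v\in\mathbb R^k:\bar v=0\}$ is either $\{0\}$ or this whole space.*

**Proof.** The permutations of an element $v$ add up to zero. So the cone contains $-v$ and is a subspace. If $v_i\ne v_j$, subtracting from $v$ the vector with these two entries exchanged shows that it contains $e_i-e_j$. The permutations of $e_i-e_j$ span the space. $\square$

**Proof of Theorem 3.5.** The set $\mathcal Q_r$ is convex and closed under $Q\mapsto Q_C$. Consider the property
$$Q\in\mathcal Q_r,\ G(Q)=0\quad\Longrightarrow\quad L(\cdot,Q)\ge0 . \tag{6.1}$$
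It clearly holds if (b) is false. Step 2 shows that it also holds if (a) is false. Steps 3–6 show that (6.1) forces $f_r$ to be convex, and non-decreasing if $r<q$.

*Step 1: The convex cone $\{sG(Q):s\ge0,\ Q\in\mathcal Q_r\}$ equals $\mathbb W$.* Otherwise some $B\in\mathbb W\setminus\{0\}$ satisfies $\langle B,G(Q)\rangle\le0$ for all $Q\in\mathcal Q_r$. By Proposition 4.1, $L(e^{-tB},Q)$ is then non-increasing in $t$, contrary to coercivity.

*Step 2: Uniqueness implies (6.1).* Suppose that each $Q\in\mathcal Q_r$ has a unique normalized minimizer $e^{T(Q)}$. Stationarity and (3.2) give $G(Q^{-T(Q)})=0$. Along the finite-dimensional families below, $L$ is jointly continuous and locally uniformly coercive, so $T$ is continuous there.

Let $G(Q_1)=0$. By Step 1 we can choose $Q_2,\dots,Q_{N-1}\in\mathcal Q_r$ such that the $G(Q_j)$ span $\mathbb W$. Let $R$ be the average of $Q_1,\dots,Q_{N-1}$. Take $Q_0\in\mathcal Q_r$ with $T(Q_0)=0$, so that $T(Q_0^B)=B$ for $B\in\mathbb W$. For small $\varepsilon>0$, the map
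$$B\mapsto B-T\bigl((1-\varepsilon)Q_0^B+\varepsilon R\bigr)$$
sends the closed unit ball of $\mathbb W$ into itself. By Brouwer's theorem it has a fixed point $B$. Put $Q_N:=Q_0^B$.

For $\omega\in(0,\infty)^N$, let $T(\omega)$ be the value of $T$ at the mixture of $Q_1,\dots,Q_N$ with weights proportional to $\omega$. By construction, the set $Z:=\{\omega:T(\omega)=0\}$ is nonempty. It is a relatively closed subset of $\mathbb K\cap(0,\infty)^N$, where
$$\mathbb K:=\Bigl\{\omega\in\mathbb R^N:\sum_j\omega_jG(Q_j)=0\Bigr\}.$$
We show that $Z$ is also relatively open.

Let $\pi$ be the orthogonal projection onto $\mathbb K$. For $A\in\mathbb W$ consider the linear map
$$\Phi_A:\mathbb R^N\to\mathbb K\times\mathbb W,\qquad \Phi_A\omega:=\Bigl(\pi\omega,\ \sum_j\omega_jG(Q_j^{-A})\Bigr).$$
It is bijective for $A=0$. By continuity it is bijective for $\|A\|<\delta$ with some $\delta>0$. Since $\Phi_{T(\omega)}\omega=(\pi\omega,0)$, the continuous map $\omega\mapsto(\pi\omega,T(\omega))$ is injective on the open set $\{\omega:\|T(\omega)\|<\delta\}$. By invariance of domain, its image is open in $\mathbb K\times\mathbb W$.

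Hence, if $\omega'\in\mathbb K$ is close to a given point of $Z$, there is an $\omega$ with $\pi\omega=\omega'$ and $T(\omega)=0$. Then $\omega\in\mathbb K$, so $\omega'=\omega\in Z$. By connectedness, $Z=\mathbb K\cap(0,\infty)^N$.

In particular, $e_1+s\omega\in Z$ for $\omega\in Z$ and $s>0$. Letting $s\downarrow0$ yields $L(\cdot,Q_1)\ge0$.

*Step 3: A linear minorant.* From now on assume (6.1). The following duality argument is familiar from the theory of invex functions; cf. Craven and Glover (1985). Fix $B\in\mathbb S$, and define for $A\in\mathbb W$
$$h(A):=\inf\{sL(e^{-B},Q):s\ge0,\ Q\in\mathcal Q_r,\ sG(Q)=A\}.$$
By Step 1, $h<\infty$. By (6.1), $h(0)=0$. Adding a fixed representation of $-A$ and using (6.1) again shows that $h(A)>-\infty$. So $h$ is finite and sublinear, and it has a linear minorant $\langle H,\cdot\rangle$. Letting $Q$ shrink to a point mass, we obtain
$$f[M^B]-f[M]-\operatorname{tr}B\ge\langle H,\Psi(M)-I_q\rangle\qquad\text{for all $M$ of rank $r$.} \tag{6.2}$$

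The set of matrices $H$ satisfying (6.2) is convex, and it is invariant under conjugation by orthogonal matrices which commute with $B$. Let $B=\operatorname{diag}(b)$, and average over the signed permutation matrices commuting with $B$. This shows that we may take $H=\operatorname{diag}(\eta(b))$, with $\eta_i(b)=\eta_j(b)$ whenever $b_i=b_j$. In Case 0 we may add multiples of $I_q$ to $H$, and we arrange that $\eta(b)-b$ has mean zero.

Let $\mathcal F$ consist of the functions $F(z)=f_r((z_j)_{j\in J})-\sum_{j=1}^qz_j$ on $\mathbb R^q$, where $J\subset\{1,\dots,q\}$ and $\#J=r$. For diagonal $M$, (6.2) reads
$$F(z+b)-F(z)\ge\langle\eta(b),\nabla F(z)\rangle\qquad\text{for } F\in\mathcal F,\ z\in\mathbb R^q. \tag{6.3}$$
Our aim is to show that $\eta(b)=b$.

*Step 4: The vector $\eta(b)-b$ belongs to*
$$K:=\Bigl\{v\in\mathbb R^q:\ \sup_{F\in\mathcal F,\,z\in\mathbb R^q}\bigl(F(z+tv)-F(z)\bigr)\le c\sqrt t\ \text{ for some $c$ and all } t>0\Bigr\}.$$
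Note that $K$ is a permutation invariant convex cone. Put $v:=\eta(b)-b$. Let $(N_s)$ be a Poisson process with rate one, and let
$$Z_s:=z+tv+N_sb-s\,\eta(b).$$
Since $\nabla F$ is bounded and continuous, (6.3) gives
$$\tfrac{d}{ds}\mathbb EF(Z_s)=\mathbb E\bigl[F(Z_s+b)-F(Z_s)-\langle\eta(b),\nabla F(Z_s)\rangle\bigr]\ge0 .$$
Comparing $s=0$ with $s=t$ proves the claim:
$$F(z+tv)\le\mathbb EF\bigl(z+(N_t-t)b\bigr)\le F(z)+\sup\|\nabla F\|\,\|b\|\sqrt t .$$

*Step 5: Suppose that $\operatorname{diag}(v)\in\mathbb W\setminus\{0\}$ and $\eta(cv)\in\mathbb Rv$ for all $c\in\mathbb R$. Then $v\notin K$ and $-v\notin K$.* Consider the family of all functions $\phi(t)=F(z+tv)$ with $F\in\mathcal F$ and $z\in\mathbb R^q$.

Their derivatives take both signs. Indeed, by Step 1, $\langle\operatorname{diag}(v),\Psi(M)-I_q\rangle$ takes both signs on matrices of rank $r$. The diagonal of a symmetric matrix is a convex combination of permutations of its eigenvalue vector. For $\Psi(M)-I_q$, each such permutation has the form $\nabla F(z)$.

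Write $\eta(cv)=(c+\delta(c))v$. By (6.3), all members of the family satisfy
$$\phi(t+c)-\phi(t)-c\,\phi'(t)\ge\delta(c)\,\phi'(t).$$
Convolve all of them with one smooth probability density supported close to $0$. The resulting smooth functions $\tilde\phi$ satisfy the same inequality. Their derivatives are bounded and still take both signs. As $c\to0$, the left-hand side equals $c^2\tilde\phi''(t)/2+o(c^2)$.

Using one point with a positive and one with a negative derivative, we see that $2\delta(c)/c^2$ stays bounded as $c\to0$. Let $\gamma$ be a limit point. Then $\tilde\phi''\ge\gamma\tilde\phi'$, so $e^{-\gamma t}\tilde\phi'(t)$ is non-decreasing for every $\tilde\phi$. If $\gamma>0$, it tends to $0$ as $t\to\infty$, so all derivatives are nonpositive. If $\gamma<0$, it tends to $0$ as $t\to-\infty$, so all derivatives are nonnegative. Both are impossible, whence $\gamma=0$.

Thus all $\tilde\phi$ are convex. Shrinking the support of the density shows that all $\phi$ are convex. Since their derivatives take both signs, some $\phi$ grows linearly as $t\to\infty$, and some $\phi$ grows linearly as $t\to-\infty$. This proves the claim.

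*Step 6: Conclusion.* In Case 1, Step 5 applies to $v=\mathbf 1_q$. Averaging over permutations then shows that every element of $K$ has mean zero. So in both cases $\eta(b)-b$ lies in $K_0:=\{v\in K:\bar v=0\}$.

If $q=1$, then $K_0=\{0\}$. If $q\ge2$, take $v=e_1-\mathbf 1_q/q$. The vector $\eta(cv)$ has mean zero and equal entries in positions $2,\dots,q$, so it is a multiple of $v$. Step 5 gives $v\notin K_0$, and Lemma 6.1 gives $K_0=\{0\}$.

Hence $\eta(b)=b$, and (6.3) says that $f_r$ is convex. Moreover, (6.2) holds with $H=B$ for diagonal $B$, and by orthogonal invariance for all $B\in\mathbb S$. If $r<q$, choose
$$M=\operatorname{diag}(e^{x_1},\dots,e^{x_r},0,\dots,0),\qquad B=t(e_1e_q^\top+e_qe_1^\top).$$
The upper left $r\times r$ block of $e^B$ is $\operatorname{diag}(\cosh t,1,\dots,1)$. So (6.2) becomes $f_r(x+(\log\cosh t)e_1)\ge f_r(x)$, and $f_r$ is non-decreasing. $\square$

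For Theorem 3.7 we need the structure of $n$ subspaces in general position. A *configuration* is a finite-dimensional space $E\ne\{0\}$ with $n$ subspaces $\mathbb Y_1,\dots,\mathbb Y_n$ of arbitrary dimensions. For a subspace $\mathbb V\subset E$ let
$$\deg\mathbb V:=n^{-1}\sum_i\dim(\mathbb Y_i\cap\mathbb V).$$
The *slope* of $\mathbb V\ne\{0\}$ is $\deg\mathbb V/\dim\mathbb V$. The configuration is *semistable* if no subspace has a larger slope than $E$. Subspaces and quotients of $E$ are configurations via intersections and images, and $\deg E=\deg\mathbb V+\deg(E/\mathbb V)$.

The next lemma describes a Harder–Narasimhan filtration in the sense of Hu (2005). It is closely related to the generic decomposition of quiver representations (Kac, 1980) and to the existence problem for tight fusion frames (Casazza et al., 2011), and we claim no novelty for it. The dimension count in its proof is Proposition 2 of Auderset et al. (2008).

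**Lemma 6.2.** *Let $\mathbb Y_i$ be the column space of $X_i$ in Section 3.4. With probability one:*

**(i)** *If $nr(q-r)>q^2$, every subspace with $0<\dim\mathbb V<q$ has slope less than $r/q$.*

**(ii)** *If $r/q\in\Theta_n$, the configuration is semistable.*

**(iii)** *If $r/q\notin\Theta_n$, there is a subspace $\mathbb U$ of dimension $d$ with $\dim(\mathbb Y_i\cap\mathbb U)=k$ for all $i$, such that $\mathbb U$ and $\mathbb R^q/\mathbb U$ are semistable. Here $d$ and $k$ are as in Theorem 3.7.*

**Proof.** We derive two opposite inequalities for slopes.

Fix a subspace $\mathbb V$ of dimension $j$, where $0<j<q$. The equation $\dim(\mathbb Y_i\cap\mathbb V)=k_i$ means that the map $\mathbb R^r\to\mathbb R^q/\mathbb V$ induced by $X_i$ has rank $r-k_i$. This defines a manifold of codimension $k_i(q-j-r+k_i)$. The subspaces $\mathbb V$ form a manifold of dimension $j(q-j)$, and a smooth image of a manifold of dimension less than $nqr$ is a null set. So almost surely all such $\mathbb V$ satisfy
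$$\sum_ik_i(q-j-r+k_i)\le j(q-j).$$
With the slopes $\theta=\bar k/j$ of $\mathbb V$ and $\theta'=(r-\bar k)/(q-j)$ of $\mathbb R^q/\mathbb V$, this reads
$$n\theta(1-\theta')+\frac{\sum_i(k_i-\bar k)^2}{j(q-j)}\le1 . \tag{6.4}$$
If $\theta\ge r/q$, then $\theta'\le r/q$, and (6.4) gives $nr(q-r)\le q^2$. This proves (i).

Next let $S$ be the set of slopes of all semistable configurations. We claim that
$$n\theta(1-\theta')\ge1\qquad\text{for all }\theta,\theta'\in S\text{ with }\theta>\theta'. \tag{6.5}$$
Let $(E,(\mathbb Z_i))$ and $(E',(\mathbb Z_i'))$ be semistable with these slopes, and let $\pi$ be a permutation. Suppose that a linear map $A:E\to E'$ satisfies $A\mathbb Z_i\subset\mathbb Z'_{\pi(i)}$ for all $i$. If $A\ne0$, then
$$\theta\le\operatorname{slope}(E/\ker A)\le\operatorname{slope}(AE)\le\theta',$$
which is false. So the number of linear conditions on $A$ is at least the number of its entries:
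$$\sum_i\dim\mathbb Z_i\,(\dim E'-\dim\mathbb Z'_{\pi(i)})\ge\dim E\,\dim E'.$$
Averaging over $\pi$ gives (6.5).

Now consider a configuration which satisfies (6.4) and is not semistable. Among the subspaces of maximal slope $\theta$, let $\mathbb U$ have maximal dimension. It is semistable. Let $\theta'$ be the slope of $\mathbb R^q/\mathbb U$, and let $\theta''$ be the maximal slope of a subspace of this quotient. Then $\theta'\le\theta''<\theta$ and $\theta,\theta''\in S$. By (6.4) and (6.5),
$$1\ge n\theta(1-\theta')\ge n\theta(1-\theta'')\ge1 .$$
So $\theta'=\theta''$, the quotient is semistable, and by (6.4) all dimensions $\dim(\mathbb Y_i\cap\mathbb U)$ coincide. By (6.5), the interval $(\theta',\theta)$ contains no point of $S$. It contains $r/q$.

We call an interval $(\theta',\theta)$ with endpoints in $S$ and $n\theta(1-\theta')=1$ a *gap*. We have shown that a configuration satisfying (6.4) is semistable if $r/q\in S$. Since $r<q$ were arbitrary, we have also shown that every rational number in $[0,1]\setminus S$ lies in a gap.

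It remains to identify $S$. Clearly $0,1\in S$. If $\theta_j\in S$ and $\theta_j<1$, then (6.5) excludes $(\theta_j,\theta_{j+1})$ from $S$. A gap containing a rational point of this interval has left endpoint $\theta_j$. Its right endpoint is therefore $\theta_{j+1}$, and $\theta_{j+1}\in S$. In the same way, starting from $1$, the intervals $(1-\theta_{j+1},1-\theta_j)$ are gaps. Finally, each point $\xi$ of a gap satisfies $n\xi(1-\xi)<1$. Hence $S$ consists of the rational points of $\Theta_n$.

This proves (ii). In the situation of (iii) it gives $\theta=\theta_+$ and $\theta'=\theta_-$. The values of $d$ and $k$ follow from $k=\theta_+d$ and $r-k=\theta_-(q-d)$. $\square$

**Proof of Theorem 3.7.** By Theorem 3.2 we have to examine Condition F. We may assume the conclusions of Lemma 6.2, and that any $q$ or fewer of the $nr$ columns of $X_1,\dots,X_n$ are linearly independent.

For a weighted flag put $w_i:=w(\mathbb Y_i)$, and let $m$ be the mean of all $nr$ entries of $w_1,\dots,w_n$. Then
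$$\Lambda(\mathbf V,\widehat Q)=\frac1n\sum_{i=1}^n\bigl(f_r^\infty(w_i)-q\bar w_i\bigr)+q(m-\bar b). \tag{6.6}$$
Each summand is nonnegative. Indeed, symmetry and convexity give $f_r^\infty(v)\ge f_r^\infty(\bar v\mathbf 1_r)$, and $f_r^\infty(\bar v\mathbf 1_r)\ge q\bar v$. The latter inequality is an equality in Case 0. In Case 1 it is strict for $\bar v\ne0$, by (3.7). Comparing distribution functions, we also have
$$m-\bar b=\int_{-\infty}^\infty\Bigl(\frac{\dim\mathbb V(s)}q-\frac{\deg\mathbb V(s)}r\Bigr)\,ds . \tag{6.7}$$

(a) By Lemma 6.2 (i) and (6.7), $m>\bar b$ unless $b$ is constant. Constant weights are covered by (3.7).

For the remaining parts we first note that
$$f_r^\infty(v)>0\qquad\text{if } v\ne0\text{ and }\bar v=0. \tag{6.8}$$
For $r=1$ there is nothing to prove. If (6.8) fails for $r\ge2$, then by Lemma 6.1, $f_r^\infty\le0$ on all vectors with mean zero. This means that $f_r(x)=\phi(\sum_ix_i)$ for some $\phi$. Regularity, applied to $x$ and $x+e_1-e_2$, gives $2\phi'\equiv\alpha_{r,2}$. So $f_r$ is affine, which was excluded.

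*Claim: Let $nr\ge q$, with $nr>q$ in Case 0. Then every nontrivial flag with $m\ge\bar b$ has $\Lambda>0$.*

Otherwise $m=\bar b$ and all summands in (6.6) vanish. In Case 1 this implies $\bar w_i=0$, and then $w_i=0$ by (6.8). The $\mathbb Y_i$ span $\mathbb R^q$, so $\mathbb V(0)=\mathbb R^q$. Thus all $b_j\le0$, and $\bar b=m=0$ yields $b=0$, a contradiction.

In Case 0 the summands equal $f_r^\infty(w_i-\bar w_i\mathbf 1_r)$, so each $w_i$ is constant. Hence each $\mathbb Y_i$ is contained in $\mathbb V(s)$ or meets it trivially. A proper subspace $\mathbb V$ contains at most $\dim\mathbb V/r$ of the $\mathbb Y_i$. Therefore
$$\frac{\deg\mathbb V(s)}r\le\frac{\dim\mathbb V(s)}{nr}<\frac{\dim\mathbb V(s)}q\qquad\text{if }0<\dim\mathbb V(s)<q .$$
As $b$ is not constant, (6.7) gives $m>\bar b$, again a contradiction. This proves the claim.

(b) The smallest positive element of $\Theta_n$ is $1/n$, so $nr\ge q$. Semistability and (6.7) give $m\ge\bar b$ for all flags. So the claim applies, except in Case 0 with $nr=q$. There, a flag with $\mathbb V_r=\mathbb Y_1$ and $b=(\mathbf 0_r,\mathbf 1_{q-r})$ has $\Lambda=(n-1)q/n-(q-r)=0$.

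(c) Let $\mathbb U$ be as in Lemma 6.2 (iii). Flags with $\mathbb V_d=\mathbb U$ and $b=(\sigma\mathbf 1_d,\tau\mathbf 1_{q-d})$ show that (3.8) is necessary.

Now assume (3.8). If $nr<q$, then $\theta_-=0$ and $k=r$, so (3.8) fails at $(\sigma,\tau)=(0,1)$. Since $1/n\in\Theta_n$, we conclude that $nr>q$.

Take any nontrivial weighted flag. The families $\mathbb U\cap\mathbb V(s)$ and $(\mathbb V(s)+\mathbb U)/\mathbb U$ define weighted flags in $\mathbb U$ and in $\mathbb R^q/\mathbb U$. Together their weights are $b_1,\dots,b_q$. Let $\sigma$ and $\tau$ be their respective mean weights, so that $\sum_jb_j=d\sigma+(q-d)\tau$.

Let $w_i'\in\mathbb R^k$ and $w_i''\in\mathbb R^{r-k}$ be the vectors which these flags assign to $\mathbb Y_i':=\mathbb Y_i\cap\mathbb U$ and $\mathbb Y_i'':=(\mathbb Y_i+\mathbb U)/\mathbb U$. Projecting $\mathbb Y_i\cap\mathbb V(s)$ to the quotient shows that
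$$\dim(\mathbb Y_i\cap\mathbb V(s))\le\dim(\mathbb Y_i'\cap\mathbb V(s))+\dim\bigl(\mathbb Y_i''\cap(\mathbb V(s)+\mathbb U)/\mathbb U\bigr).$$
So after sorting, $w_i$ dominates $(w_i',w_i'')$ componentwise.

Both $\mathbb U$ and $\mathbb R^q/\mathbb U$ are semistable. By the analogue of (6.7), the overall mean of the $w_i'$ is at least $\sigma$. If $k<r$, the overall mean of the $w_i''$ is at least $\tau$. Since $f_r^\infty$ is symmetric, convex and non-decreasing, it follows that
$$\Lambda(\mathbf V,\widehat Q)\ge f_r^\infty(\sigma\mathbf 1_k,\tau\mathbf 1_{r-k})-d\sigma-(q-d)\tau .$$
If $\sigma<\tau$, this is positive by (3.8). If $\sigma\ge\tau$, then $k/r>d/q$ implies that
$$m\ge\frac{k\sigma+(r-k)\tau}r\ge\frac{d\sigma+(q-d)\tau}q=\bar b,$$
and the claim applies. $\square$

### 6.2. Proofs for Section 4

Throughout let $M=\sum_{i=1}^re^{x_i}u_iu_i^\top$ with $r\ge1$, $x=x(M)$ and orthonormal $u_i$. Then $M=XX^\top$ with $X:=[e^{x_1/2}u_1,\dots,e^{x_r/2}u_r]$. The positive eigenvalues of $M^B$ are the eigenvalues of $X^\top e^BX$.

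**Proof of Proposition 4.1.** We use the following result of Lewis (1996). Let $\phi$ be symmetric and continuously differentiable on $(0,\infty)^r$. Then the function $\Phi(S):=\phi(\lambda)$ of a positive definite matrix $S=U\operatorname{diag}(\lambda)U^\top$, with $U$ orthogonal, is continuously differentiable, and $\nabla\Phi(S)=U\operatorname{diag}(\nabla\phi(\lambda))U^\top$.

With $\phi(\lambda)=f_r(\log\lambda)$ we get $f[M^{tB}]=\Phi(X^\top e^{tB}X)$ and $\Psi(M)=X\,\nabla\Phi(X^\top X)\,X^\top$. The latter formula holds for every $q\times r$ factor $X$ of $M$. This gives the continuity of $\Psi$ and the derivative at $t=0$. Other values of $t$ follow from $(M^{tB})^{sB}=M^{(t+s)B}$.

By the min-max principle, $\|x(M^B)-x(M)\|_\infty\le\|B\|$. Hence $|f[M^B]-f[M]|$ and $|\langle B,\Psi(M^{tB})\rangle|$ are bounded by multiples of the integrand in (3.1), locally uniformly in $B$ and $t$. The remaining assertions follow by dominated convergence. $\square$

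**Proof of Proposition 4.2.** Let $g:=\nabla f_r(x)$ and $y:=x(M^B)$. By symmetry and convexity, $g_1\ge\dots\ge g_r$. Put $c_k:=g_k-g_{k+1}$ with $g_{r+1}:=0$. Then $c_k\ge0$ for all $k\le r$ with $k<q$. With $U_k:=[u_1,\dots,u_k]$ we have
$$\sum_{i\le k}(y_i-x_i)\ \ge\ \log\det(U_k^\top e^BU_k)\ \ge\ \operatorname{tr}(U_k^\top BU_k). \tag{6.9}$$

The first inequality holds because, by interlacing, the leading $k\times k$ minor of $X^\top e^BX$ is at most the product of its $k$ largest eigenvalues. For the second, choose an orthonormal basis $v_1,\dots,v_k$ of $\operatorname{span}(u_1,\dots,u_k)$ which diagonalizes the quadratic form of $e^B$ on this space. By Jensen's inequality, $\log(v_j^\top e^Bv_j)\ge v_j^\top Bv_j$, with equality only if $v_j$ is an eigenvector of $B$. Summing over $j$ gives the inequality. Equality implies that $\operatorname{span}(u_1,\dots,u_k)$ is invariant under $B$.

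For $k=q$, all three terms in (6.9) equal $\operatorname{tr}B$, so the sign of $c_q$ is irrelevant. Therefore
$$f_r(y)-f_r(x)\ge\langle g,y-x\rangle=\sum_{k=1}^rc_k\sum_{i\le k}(y_i-x_i)\ge\sum_{k=1}^rc_k\operatorname{tr}(U_k^\top BU_k)=\langle B,\Psi(M)\rangle .$$
This is (4.1). Applied to $M^{tB}$ and $sB$, it shows that $t\mapsto f[M^{tB}]$ lies above all its tangents and is convex.

Now let $f$ be regular, and suppose that equality holds. The set
$$F:=\{z\in\mathbb R^r:\nabla f_r(z)=g\}$$
consists of the minimizers of $f_r-\langle g,\cdot\rangle$, so it is convex.

Suppose first that $r<q$ and $g_r=0$. Monotonicity and convexity give $f_r(x-e_r)=f_r(x)$, so $x-e_r\in F$. Regularity yields $\alpha_{r,1}=0$. Then $f_r$ is constant, and (4.2) reads $0=0$.

So let $r=q$ or $g_r>0$. Partition $\{1,\dots,r\}$ into the maximal blocks $J$ on which $g$ is constant, and put $E_J:=\operatorname{span}(u_i:i\in J)$. Equality holds in (6.9) at the last index of each block. Hence each $E_J$ is invariant under $B$, and also under $M$ and $M^B$.

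Define $h,z\in\mathbb R^r$ blockwise: on $J$, the vector $h$ lists the eigenvalues of $B$ on $E_J$, and $z$ lists the logarithms of the eigenvalues of $M^B$ on $E_J$. Taking determinants shows that $z-x$ and $h$ have the same sum over each block. Since $z$ is a permutation of $y$,
$$f_r(z)-f_r(x)=\langle B,\Psi(M)\rangle=\langle g,h\rangle=\langle g,z-x\rangle .$$
Thus $z\in F$.

Let $N$ be the linear span of $F-F$. Both $F$ and $N$ are invariant under permutations within blocks. We show that $h\in N$. As $z-x\in N$, it suffices to consider the restriction of $h-(z-x)$ to a single block $J$.

- If $x$ and $z$ are both constant on $J$, then $M$ and $M^B$ act as scalars on $E_J$. So does $B$, and the restriction is zero.
- Otherwise, exchanging two unequal entries of $x$ or $z$ shows that $e_i-e_j\in N$ for one pair of distinct indices in $J$, and hence for all such pairs. So $N$ contains every vector with support in $J$ and sum zero, including the restriction.

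Since $F-F$ is convex and symmetric, $h$ is a positive multiple of a difference of two points of $F$. Regularity now gives $\sum_{i\in D}g_i=\alpha_{r,\#D}$ for $D:=\{i:h_i\ne0\}$. Finally, $\sum_{i\in D}g_i=\langle\Pi,\Psi(M)\rangle$ and $\#D=r-\dim(\mathbb Y(M)\cap\ker B)$. This is (4.2). $\square$

**Proof of Proposition 4.3.** Let $J$ be the set of indices $j$ with $\mathbb Y(M)\cap\mathbb V_j\ne\mathbb Y(M)\cap\mathbb V_{j-1}$, and let $w=(b_j)_{j\in J}$. For $j\in J$ choose $y_j\in\mathbb Y(M)\cap(\mathbb V_j\setminus\mathbb V_{j-1})$. Then $X=[y_j]_{j\in J}\,C$ with a nonsingular $r\times r$ matrix $C$, and
$$e^{tB/2}X=Z_t\operatorname{diag}(e^{tw/2})\,C\qquad\text{with } Z_t:=\bigl[e^{t(B-b_jI_q)/2}y_j\bigr]_{j\in J}.$$
The matrices $Z_t$ are bounded for $t\ge0$. In the eigenbasis of $B$, their rows with indices in $J$ form a triangular matrix whose diagonal entries are nonzero and independent of $t$. So the singular values of $Z_t$ stay in a compact subset of $(0,\infty)$. Consequently, up to the order of entries,
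$$x(M^{tB})=tw+\xi_t\qquad\text{with } \xi_t\text{ bounded}.$$

For any $z\in\mathbb R^r$, the tangent inequality at $z$ gives $\liminf f_r(tw+\xi_t)/t\ge\langle\nabla f_r(z),w\rangle$. On the other hand, $f_r(tw+\xi_t)\le\max_vf_r(tw+v)$, where $v$ runs through the vertices of a cube containing all $\xi_t$. Hence $f[M^{tB}]/t\to f_r^\infty(w)$.

By convexity, $(f[M^{tB}]-f[M])/t$ is non-decreasing in $t>0$, and it is integrable for $t=1$. Monotone convergence completes the proof. $\square$

### 6.3. Proofs for Section 5

**Proof of Theorem 5.1.** The formula
$$\Gamma^{-1}=\begin{bmatrix}I_q&-\mu\\0&I_p\end{bmatrix}^\top\begin{bmatrix}\Sigma^{-1}&0\\0&\Omega\end{bmatrix}\begin{bmatrix}I_q&-\mu\\0&I_p\end{bmatrix}$$
defines a diffeomorphism between the triples $(\mu,\Sigma,\Omega)$ and the positive definite matrices $\Gamma$ of order $q+p$. The matrix $c\Gamma$ corresponds to $(\mu,c\Sigma,\Omega/c)$. With $Y:=[X^\top,I_p]^\top$ and $E:=[I_q,0]^\top$,
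$$Y^\top\Gamma^{-1}Y=\Omega+(X-\mu)^\top\Sigma^{-1}(X-\mu),\qquad E^\top\Gamma^{-1}E=\Sigma^{-1},\qquad\det\Gamma=\frac{\det\Sigma}{\det\Omega}.$$
Substitution gives
$$L_\nu=\kappa\,\mathbb E\log\frac{\det(Y^\top\Gamma^{-1}Y)}{\det(Y^\top Y)}+(\nu-1)\log\det(E^\top\Gamma^{-1}E)+(\nu+p-1)\log\det\Gamma .$$
Thus $L_\nu=(\nu+p-1)L(\Gamma,Q)$ in dimension $q+p$, where
$$f_r(x)=\frac{\kappa+\nu-1}{\nu+p-1}\sum_ix_i,\qquad Q=\frac{\kappa\,\mathcal L(YY^\top)+(\nu-1)\delta_{EE^\top}}{\kappa+\nu-1}.$$
This loss is admissible and regular with bounded score. Case 0 applies, because $\kappa p+(\nu-1)q=(\nu+p-1)(q+p)$. The first assertion follows from Proposition 4.1 and Theorem 3.2 (a).

By Theorem 3.2 (c) and Corollary 3.3, a unique minimizer up to scale exists if, and only if,
$$\kappa\,\mathbb E\dim(Y\mathbb R^p\cap\mathbb V)+(\nu-1)\dim(E\mathbb R^q\cap\mathbb V)<(\nu+p-1)\dim\mathbb V \tag{6.10}$$
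for all proper nonzero subspaces $\mathbb V$ of $\mathbb R^q\times\mathbb R^p$. Every subspace has the form
$$\mathbb V=\{(mt+u,\,t):t\in B\mathbb R^p,\ u\in\ker A\}$$
for suitable $m$, $A$ and $B$. Put $a:=\operatorname{rank}A$ and $b:=\operatorname{rank}B$. Then
$$\dim\mathbb V=q-a+b,\qquad\dim(E\mathbb R^q\cap\mathbb V)=q-a,\qquad\dim(Y\mathbb R^p\cap\mathbb V)=b-\operatorname{rank}(A(X-m)B).$$
So (6.10) becomes
$$\kappa\,\mathbb E\operatorname{rank}(A(X-m)B)>pa+qb-pq .$$
The two excluded subspaces correspond to $(a,b)=(q,0)$ and $(a,b)=(0,p)$. For all other pairs with $ab=0$, the right-hand side is negative. The remaining inequalities are (5.1).

For the last assertion, multiply each matrix $[X_i^\top,I_p]^\top$ from the right with an independent standard Gaussian $p\times p$ matrix. Almost surely this preserves the column spaces, and the products have a joint Lebesgue density. Lemma 6.2 (i), with $(q+p,p)$ in place of $(q,r)$, yields (6.10) for $\nu=1$. Condition (5.1) for $\nu=1$ implies (5.1) for every $\nu\ge1$. $\square$
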